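# Negative Guidance of Diffusion Models from Few References, for Separated Conditions with Few Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative guidance steers a pretrained diffusion model away from a condition $c$, which is often specified only by a few reference samples. Takagi and Sugiyama proposed the target $p(x)(1-p(c\mid x))^\lambda$ and reached it asymptotically by Positive–Unlabeled (PU) learning over a class containing the true posterior. We give a finite-sample guarantee that uses no classifier and no hypothesis class. The unconditional model moves the references, which branch along the generated trajectory, and the size of the surviving population estimates $p(c\mid x)$.

Suppose that the data are bounded and that $p(\cdot\mid c)$ is a mixture of $k$ log-concave laws. Suppose also that the score error, and the ambiguity of $c$ at some polynomial signal-to-noise ratio, are inverse-polynomially small. For a fixed class prior and $\lambda\ge1$, we sample the slightly smoothed target to total variation $\epsilon$ from $O(k/\epsilon^2)$ references, in any dimension, with polynomially many score evaluations. The law of $\neg c$ is otherwise arbitrary, and the number of references is optimal. The general theorem replaces $k$ by spectral counts of the modes of $p(\cdot\mid c)$ and of its posteriors.

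We also prove two lower bounds in dimension $d$. On instances that we solve with one reference, every method that uses the model only for unlabeled samples needs $e^{\Omega(\sqrt d)}$ samples. Without control of the posterior modes, avoiding a condition can require $2^{\Omega(d)}$ references or score evaluations, even when generating it takes one reference and polynomial time.

## 1 Introduction

A diffusion model for a distribution $p$ can be steered at sampling time toward a condition or away from it. The second task, negative guidance, matters for safety and copyright. In these applications there is often no model of the unwanted content, only some examples of it.

Takagi and Sugiyama [1] made the goal precise. For an undesired condition $c$ and an avoidance strength $\lambda$, they ask for samples from

$$
p_{\rm target}(dx)=A^{-1}(1-\eta(x))^\lambda\,p(dx),\qquad \eta(x)=p(c\mid x), \tag{1}
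$$

where $A$ is the normalizing constant. Throughout, $\pi=p(c)\in(0,1)$, $q=p(\cdot\mid c)$ and $r=p(\cdot\mid\neg c)$. We take $\lambda\ge1$, so that $A\ge(1-\pi)^\lambda$. The references are $N$ independent samples from $q$.

Their sampler learns $\eta$ from the references and from unlabeled model samples. It is exact when the numbers of references and particles tend to infinity, provided that the true logit lies in a known totally bounded class. In applications, a few hundred references must describe a condition in thousands of dimensions. Can so few references suffice when no suitable class is known?

Our answer uses the geometry stored in the pretrained model. Suppose that $c$ can still be recognized at some noise level. Noising a reference to that level and denoising it with the *unconditional* model then gives another sample from $q$. The model thus supplies Markov moves for $q$ and for its posteriors, although it was never trained on $c$. We use these moves to let the references follow the trajectory being generated. If many of them can follow it, the trajectory belongs to $c$ and is rejected.

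**Our contributions.**

- We bound the error of this sampler for any bounded $p$, in terms of the score error, the ambiguity of $c$ and spectral mode counts (Theorem 1). For sufficiently separated mixtures of $k$ log-concave laws and a sufficiently accurate score, it runs in polynomial time with an optimal, dimension-free number of references (Corollary 2).
- We show that reducing negative guidance to PU learning from samples can lose a superpolynomial factor, even when $q$ and $r$ are uniform on convex bodies (Theorem 3).
- We show that negative guidance can be exponentially harder than positive guidance, given an exponentially accurate score (Theorem 4). In particular, the posterior mode count cannot be removed from Theorem 1.

## 2 Existing Methods

**Diffusion models.** We index time by the signal-to-noise ratio $t$, so generation runs forward in time [19]. Let $Z_t=tX+W_t$, where $X\sim p$ and $W$ is a Brownian motion in $\mathbb R^d$. For a prior $\nu$, the posterior given $Z_t=z$ is

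$$
\nu_{t,z}(dx)\propto e^{\langle z,x\rangle-t|x|^2/2}\,\nu(dx).
$$

The denoiser $D_t(z)$ is the mean of $p_{t,z}$, and it is an affine function of the score. A pretrained approximation $\hat D_t$ defines the step

$$
Z_{t'}=Z_t+(t'-t)\hat D_t(Z_t)+\sqrt{t'-t}\;\xi, \tag{2}
$$

which is the DDPM update in these coordinates. The symbol $\xi$ always denotes a fresh standard Gaussian vector. The routine $\mathrm{Denoise}(t,z)$ runs (2) from $(t,z)$ to a final time $T$, with steps of length at most $h$, and returns $Z_T/T$. As usual with early stopping, we compare outputs with $p^T_{\rm target}=p_{\rm target}*\mathcal N(0,I/T)$.

**Score-based negative guidance.** Dynamic Negative Guidance [2] and the Sequential Monte Carlo (SMC) sampler of Wang et al. [3] track a likelihood ratio between two diffusion models. Both need a score for the undesired distribution.

**Reference-based negative guidance.** The Safe Denoiser [4] and Shielded Diffusion [5] repel the trajectory from fixed references. PU Steering [1] fits a classifier and corrects the trajectory by SMC. Its guarantee is asymptotic.

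**Sampling with few modes.** Koehler, Lee and Vuong [6] show that a Markov chain with $k$ slow eigenvalues samples its stationary law when started from $\tilde O(k/\epsilon^2)$ data points. This is the closest analogue of our result for *positive* guidance, and we use their spectral view of mixtures. SMC has also been analyzed under local mixing [7–10]. For example, the bounds in [10] require kernels that preserve the intermediate targets, bounded density ratios and a minimum mixture weight.

**What is missing.** To avoid $c$, one must decide whether a new trajectory belongs to it. Being able to generate more samples from $q$ does not settle this, as Section 5 shows. Moreover, neither the density nor the score of $q$ is available.

## 3 Proposed Method: Reference Branching

Fix a level $s>0$ at which $c$ can be recognized. Put $\Delta=s/n$ and $t_j=j\Delta$. The pretrained sampler generates a path $z_0=0,z_1,\dots,z_n$ on this grid, and a population of particles evolves beside it.

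**Moving the references.** A *U-turn* at $(t,z)$ draws a view $U=sx+\sqrt s\,\xi$ of a particle $x$. It then replaces $x$ by $\mathrm{Denoise}(t+s,z+U)$. Its ideal counterpart is the kernel

$$
K_{t,z}(x,\cdot)=\mathbb E\,q_{t+s,\;z+sx+\sqrt s\xi}(\cdot),
$$

which is reversible for $q_{t,z}$ and positive semidefinite. The two moves are close because $z+U$ already reveals the condition. This is the noise-and-denoise move of SDEdit [14] and of the proximal sampler [15, 16], applied to a posterior.

**Branching.** Let $Y_j=z_{j+1}-z_j$. A particle reproduces according to how well it predicts this increment, relative to the model:

$$
w_j(x)=\frac{\mathcal N(Y_j;\Delta x,\Delta I)}{\mathcal N(Y_j;\Delta\hat D_{t_j}(z_j),\Delta I)},\qquad \bar w_j=\min(w_j,2).
$$

For every $x$, the weight $w_j(x)$ has conditional mean one given the past. The expected population therefore never grows, whatever the score error. The construction combines resample-move [11], branching particle filters [12] and annealed importance sampling [13]. Without moves and without the cap, the expected population given the path and references is proportional to the kernel sum of the Safe Denoiser.

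**Algorithm 1 (one trial).** The inputs are references $x^1,\dots,x^N$, an integer $m\ge1$ and a multiple $M$ of $N$.

1. Let the population $\mathcal P_0$ contain $M/N$ copies of each reference.
2. For $j=0,\dots,n-1$:
   - Apply $m$ U-turns at $(t_j,z_j)$ to each particle, independently.
   - Draw $z_{j+1}$ by (2).
   - Replace each particle $x$ by $\mathrm{Poisson}(\bar w_j(x))$ copies. This gives $\mathcal P_{j+1}$.
3. Put $S=|\mathcal P_n|/M$, and accept with probability $(1-\pi S)_+^\lambda$.
4. On acceptance, return $\mathrm{Denoise}(s,z_n)$.

Trials are repeated with the same references until one is accepted. If $\eta$ takes only the values $0$ and $1$, one may instead use the *threshold rule*: accept exactly when $S<1/2$. This rule does not use $\pi$.

## 4 Theoretical Analysis

**Assumptions.** We take $T\ge2s$, $h\le\Delta$ and $\Delta R^2\le1/16$, and assume the following.

**(A1) Boundedness.** The law $p$ is supported in $\{|x|\le R\}$, and $|\hat D_t|\le R$.

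**(A2) Score accuracy.** On each grid $(u_i)$ used by the main trajectory or by a U-turn,

$$
\sum_i(u_{i+1}-u_i)\,\mathbb E_p|\hat D_{u_i}(Z_{u_i})-D_{u_i}(Z_{u_i})|^2\le\varepsilon_{\rm sc}^2.
$$

We write $\varepsilon_{\rm mod}=\varepsilon_{\rm sc}+R\sqrt h+\sqrt{sd/T}$ for the total model error.

**Ambiguity and mode counts.** Put $\eta_t=\mathbb E_p[\eta(X)\mid Z_t]$, and define

$$
\delta=\mathbb E_p|\eta(X)-\eta_s|,\qquad k_t=\mathbb E_q\operatorname{tr}\big(K_{t,Z_t}^{2m}\big),\qquad k_*=\sup_{0\le t\le s}k_t.
$$

The ambiguity $\delta$ is at most twice the error probability of any rule that guesses $c$ from $Z_s$. A small $\delta$ means that the condition has been decided by time $s$, as in work on speciation and critical windows [17, 18]. The number $k_t\ge1$ counts the modes of a typical posterior of $q$ that $m$ U-turns fail to connect. It is always finite (Lemma 10) and does not involve $r$.

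**Main result.** The proof has three steps. **Step 1** bounds the fluctuations of a population moved by the ideal kernels. The dependence between a particle and the future path is given by a doubly stochastic kernel, so a trace controls the variance. **Step 2** couples the actual population with the ideal one. The resulting relative error does not grow with $M$. **Step 3** shows that $\pi S$ approximates $\eta$, and converts this into a sampling bound.

**Theorem 1 (Finite-sample guarantee).** *Under the assumptions above, put*

$$
\mathcal E=4\Big(\frac{nk_*}{M}\Big)^{1/3}+2R\sqrt\Delta+n\,e^{-1/(32\Delta R^2)}+6nm(\delta+\varepsilon_{\rm mod}).
$$

*Let $\hat\nu$ be the law of the output given the references.*

*(a) Algorithm 1 satisfies*

$$
\mathbb E\,\mathrm{TV}(\hat\nu,p^T_{\rm target})\le\frac\lambda A\Big(\pi\sqrt{\frac{k_0-1}{N}}+\mathcal E\Big).
$$

*The same bound holds for $\mathbb E|\hat A/A-1|$, where $\hat A$ is the acceptance probability given the references.*

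*(b) If $\eta\in\{0,1\}$, the threshold rule satisfies, for a universal constant $C$,*

$$
\mathbb E\,\mathrm{TV}(\hat\nu,p^T_{\rm target})\le\frac C{1-\pi}\Big(\frac{\pi(k_0-1)}N+\frac{\mathcal E}\pi\Big).
$$

*In both cases, a trial uses at most $(Mnm+1)\lceil T/h\rceil+n$ denoiser evaluations in expectation.*

The number of references is governed by $k_0$, and the number of particles by $k_*$. Since $\hat\nu$ is conditional on the references, one reference set serves for any number of outputs.

**Corollary 2 (Log-concave mixtures).** *Assume (A1) and (A2). Let $q$ be a mixture of $k$ log-concave laws, with arbitrary weights and overlaps. For $\epsilon\in(0,1/2)$, put $\epsilon'=\epsilon(1-\pi)^\lambda/\lambda$ and $b=2+sR^2$. There are a universal constant $C$ and a choice of parameters with the following property. If*

$$
\delta+\varepsilon_{\rm sc}\le C^{-1}(\epsilon'/b)^4,\qquad N=1+\lceil C\pi^2(k-1)/\epsilon'^2\rceil,
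$$

*then Algorithm 1, with a cap on the number of trials, has $\mathbb E\,\mathrm{TV}(\hat\nu,p^T_{\rm target})\le\epsilon$. It uses $\mathrm{poly}(d,b,k,1/\epsilon')$ denoiser evaluations in expectation.*

The components may be nonsmooth or lie in subspaces. For $k=1$, one reference suffices. If the supports of $q$ and $r$ are at distance $\theta>0$, then $\delta\le2\Pr(|\xi|\ge\theta\sqrt s/2)$. The requirement on $\delta$ then holds with $b$ polynomial in $d$, $R/\theta$ and $\log(1/\epsilon')$.

**Optimality of the reference count.** Let $k$ be even, and let $p$ be uniform on $k$ atoms grouped in pairs. Put $\eta=(1\pm\gamma\sigma_i)/2$ on the $i$th pair, with unknown signs $\sigma_i$, and take $\lambda=1$. Here $\delta$ decays exponentially in $s$, and the denoiser does not depend on the signs. The conditional output law of any sampler is therefore an estimator of $r$ from $N$ samples of $q$. Assouad's lemma, with $\gamma\asymp\min(1,\sqrt{k/N})$, gives expected error $\Omega(\min(1,\sqrt{k/N}))$. The same reduction to discrete estimation is noted in [6].

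## 5 Lower Bounds

Both results allow unlimited computation. They bound the error of the output law averaged over the references, and hence also the expected conditional error.

### 5.1 Unlabeled Samples Do Not Suffice

**Theorem 3.** *There is $c_0>0$ such that the following holds for large $d$, with $s=64d^3$ and any $T\ge s$ and $\lambda\ge1$. Consider an algorithm whose only input is at most $e^{c_0\sqrt d}$ references and at most $e^{c_0\sqrt d}$ samples from $p$. There is an instance on which its output law is at total variation distance at least $0.49$ from $p^T_{\rm target}$. In this instance, $\pi=1/2$, $\delta\le e^{-c_0\sqrt d}$, and $q$ and $r$ are uniform on convex bodies in the unit ball.*

For fixed $\lambda$ and $\epsilon$, Corollary 2 solves these instances with one reference and $\mathrm{poly}(d)$ evaluations of an accurate denoiser.

Theorem 3 covers filtering with any PU classifier fitted to unconditional samples, provided that its class is chosen without consulting the model. It does not cover classifiers built on the denoiser's outputs or features, as in the experiments of [1]. The construction follows the random-body lower bounds of [21, 22] and uses the Poisson polytopes studied in [23].

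### 5.2 Avoiding Can Be Harder than Generating

**Theorem 4.** *There is $c_0>0$ such that, for large $d$ divisible by $6$, there is a family of instances $(p,c,\hat D)$ with $\pi=1/2$, $\eta\in\{0,1\}$, $R=\sqrt d$, $s=d^2/36$ and $m=O(d^6)$, in which*

$$
\max\Big(\delta,\;k_0-1,\;\sup_{t\ge0}\mathbb E_p|\hat D_t(Z_t)-D_t(Z_t)|^2\Big)\le2^{-c_0d}.
$$

*The family has the following two properties.*

*(a) For some $T=\mathrm{poly}(d)$, one reference and $\mathrm{poly}(d)$ evaluations of $\hat D$ suffice to sample $q*\mathcal N(0,I/T)$ with expected total variation error at most $0.01$.*

*(b) Fix any $T\ge s$ and $\lambda\ge1$. Every algorithm using at most $2^{c_0d}$ references and at most $2^{c_0d}$ adaptive evaluations of $\hat D$ has total variation error at least $0.49$ for $p^T_{\rm target}$ on some instance.*

Thus $k_*$ cannot be replaced by $k_0$ in Theorem 1, for this or any other algorithm. The proof hides two disjoint expanders, in the spirit of Goldreich and Ron [24]. It embeds them so that an accurate denoiser reveals only a small part of the graph at each query. Xun and Price [25] prove polynomial lower bounds for unconditional sampling from inexact scores.

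## 6 Limitations and Future Work

**Separation and accuracy.** The ambiguity and the score error are multiplied by $nm$, so both must be inverse-polynomially small. We do not know the best such factor. Our assumptions are not comparable with those of [1], which allow gradual conditions and inaccurate scores but require a correct hypothesis class.

**Cost.** The polynomials have high degree, and we report no experiments. Whether $k_*$ is moderate for natural image concepts is an empirical question.

**Mode counts.** Theorem 4 is a worst-case statement. It does not show that every instance with large $k_*$ is hard.

## 7 Conclusion

An accurate unconditional diffusion model can take the place of a classifier in negative guidance, provided that the condition is well separated and its posteriors have few modes. The number of references then depends on the number of modes and not on the dimension. Unlabeled samples alone cannot give this guarantee, and neither can the denoiser if the assumption on the posteriors is dropped.

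## A Proofs and Technical Details

We write $\nu(f)=\int f\,d\nu$. The norm $\|\cdot\|_1$ is the total mass of a signed measure's absolute value, so $\mathrm{TV}=\frac12\|\cdot\|_1$.

### A.1 Accuracy of the Pretrained Sampler

The first lemma is standard; see [19, 20].

**Lemma 5.** *Start (2) from the true law of $Z_t$, on a grid of mesh at most $h'$ that satisfies (A2). The resulting path law is within $\varepsilon_{\rm sc}+R\sqrt{h'}$ of the true path law in $\|\cdot\|_1$.*

*Proof.* In its own filtration, $Z$ is a diffusion with drift $D_u=D_u(Z_u)$, and this drift is a martingale bounded by $R$. Girsanov's theorem and orthogonality of martingale increments give

$$
2\,\mathrm{KL}\le\sum_i\int_{u_i}^{u_{i+1}}\mathbb E|D_u-\hat D_{u_i}|^2du\le\varepsilon_{\rm sc}^2+h'\sum_i\mathbb E|D_{u_{i+1}}-D_{u_i}|^2\le\varepsilon_{\rm sc}^2+h'R^2.
$$

Apply Pinsker's inequality. ∎

Let $\rho(x,x')=\min(1,\sqrt s\,|x-x'|)$, and let $W_\rho\le\mathrm{TV}$ be the corresponding transport distance. Put $\varepsilon_*=(\delta+\varepsilon_{\rm mod})/\pi$.

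**Lemma 6.** *For $t=t_j+s$ with $0\le j<n$, we have $\mathbb E_q\,W_\rho(\mathrm{Denoise}(t,Z_t),\,q_{t,Z_t})\le\varepsilon_*$.*

*Proof.* The law of $Z_t$ under $q$ has density $\eta_t/\pi\le1/\pi$ relative to its law under $p$. By Lemma 5 and the bound $\mathbb E\rho(Z_T/T,X)\le\sqrt{sd/T}$,

$$
\mathbb E_q\,W_\rho(\mathrm{Denoise}(t,Z_t),\,p_{t,Z_t})\le\varepsilon_{\rm mod}/\pi.
$$

Also $dq_{t,Z_t}/dp_{t,Z_t}=\eta/\eta_t$, so

$$
\mathbb E_q\mathrm{TV}(p_{t,Z_t},q_{t,Z_t})=\frac1{2\pi}\mathbb E_p|\eta-\eta_t|\le\frac\delta\pi. \tag{3}
$$

The last inequality uses $\mathbb E_p|\eta_t-\eta_s|\le\delta$, which follows from Jensen's inequality because $t\ge s$. ∎

### A.2 The Ideal Population

Let $P$, $Q$ and $\hat P$ be the laws of $\mathbf z=(z_0,\dots,z_n)$ under $X\sim p$, under $X\sim q$ and under (2), respectively. In Appendices A.2–A.4, an unmarked expectation uses $\hat P$ and includes the references, which are independent of $\mathbf z$.

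Write $q_j=q_{t_j,z_j}$ and $K_j=K_{t_j,z_j}$. Let $H_j$ be the density $dQ/d\hat P$ of the first $j$ steps. Bayes' rule and the definition of $w_j$ give

$$
H_j\,w_j(x)\,q_j(dx)=H_{j+1}\,q_{j+1}(dx),\qquad \mathbb E[w_j(x)\mid z_{\le j}]=1. \tag{4}
$$

The *ideal population* $\mathcal P_j^\circ$ follows Algorithm 1, with each U-turn replaced by $K_j$. Put $S^\circ=|\mathcal P_n^\circ|/M$. Since $q_jK_j=q_j$ and $\bar w_j\le w_j$, induction with (4) shows that

$$
\text{given }\mathbf z,\text{ its mean measure before and after each move of stage }j\text{ is at most }MH_jq_j. \tag{5}
$$

Define functions of $x$, depending on $\mathbf z$, by

$$
v_n=1,\qquad v_j=K_j^m(w_jv_{j+1}),\qquad g_j=v_jH_j/H_n.
$$

**Lemma 7 (Trace bound).** *We have $q_j(g_j)=1$ and $\mathbb E_Q\,q_j(g_j^2)\le k_{t_j}$.*

*Proof.* Backward induction with (4) gives $q_j(v_j)=H_n/H_j$, and $\mathbb E[v_j(x)\mid z_{\le j}]=1$ for every $x$. This proves the first claim. The second is trivial for $j=n$.

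For $j<n$, put $\psi=w_jv_{j+1}H_j/H_n$, so that $g_j=K_j^m\psi$. For each path, $\psi$ is nonnegative and bounded on the support of $q$. It is doubly stochastic, in the sense that

$$
q_j(\psi)=1\ \text{ for every path},\qquad \mathbb E_Q[\psi(x)\mid z_{\le j}]=\mathbb E[w_j(x)v_{j+1}(x)\mid z_{\le j}]=1\ \text{ for every }x.
$$

The operator $K_j$ is trace class by Lemma 10. Let $(\kappa_i,\phi_i)$ be its nonzero eigenvalues and orthonormal eigenfunctions in $L^2(q_j)$. They depend only on $z_j$. By Jensen's inequality,

$$
\mathbb E_Q[q_j(\psi\phi_i)^2\mid z_{\le j}]\le\mathbb E_Q[q_j(\psi\phi_i^2)\mid z_{\le j}]=1.
$$

Since $q_j(g_j^2)=\sum_i\kappa_i^{2m}q_j(\psi\phi_i)^2$, the claim follows. ∎

Put $\bar g=N^{-1}\sum_ig_0(x^i)$. Lemma 7 gives

$$
\mathbb E[\bar g\mid\mathbf z]=1,\qquad \mathbb E_Q(\bar g-1)^2\le(k_0-1)/N. \tag{6}
$$

**Lemma 8.** *With $\beta=e^{-1/(32\Delta R^2)}$, we have $\mathbb E|S^\circ-H_n\bar g|\le n\beta+4(nk_*/M)^{1/3}$.*

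*Proof.* Define $\bar v_n=1$ and $\bar v_j=K_j^m(\bar w_j\bar v_{j+1})$, so that $\bar v_j\le v_j$. Given the path and the references,

$$
V_j=M^{-1}\sum_{x\in\mathcal P^\circ_j}\bar v_j(x)
$$

is a martingale. It satisfies $V_n=S^\circ$ and $V_0\le H_n\bar g$.

*Step 1: The cap.* Fix $|x|\le R$, and put $a=\sqrt\Delta\,|x-\hat D_{t_j}(z_j)|\le2R\sqrt\Delta\le1/2$. A change of measure gives

$$
\mathbb E[(w_j(x)-2)_+\mid z_{\le j}]\le\Pr(a\xi_1+a^2/2>\log2)\le\Pr(a\xi_1>1/2)\le\beta.
$$

Hence $\mathbb ES^\circ\ge(1-\beta)^n$, and $\mathbb E|H_n\bar g-V_0|=1-\mathbb ES^\circ\le n\beta$.

*Step 2: The fluctuations.* A $\mathrm{Poisson}(\bar w_j)$ variable has second moment at most $3w_j$. Particles evolve independently given the path, so (5) and (4) give

$$
\mathbb E[(V_{j+1}-V_j)^2\mid\mathbf z]\le\frac3MH_j\,q_j(w_jv_{j+1}^2)=\frac{3H_n^2}{M}\,\frac{q_{j+1}(g_{j+1}^2)}{H_{j+1}}.
$$

We also have $\mathbb E[|V_n-V_0|\mid\mathbf z]\le2H_n$.

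Under $Q$, the process $1/H_j$ is a nonnegative martingale starting at one. Thus $Q(\min_jH_j<u)\le u$ for every $u>0$. Use the first-moment bound on this event and the second-moment bound on its complement. The factor $H_n$ changes $\hat P$ into $Q$, so Lemma 7 and Cauchy–Schwarz give

$$
\mathbb E|V_n-V_0|\le2u+\sqrt{3nk_*/(uM)}.
$$

Take $u=(nk_*/M)^{1/3}$. ∎

### A.3 Coupling with the Actual Population

**Lemma 9.** *The two populations can be coupled, with the same path and references, so that $\mathbb E|S-S^\circ|\le4nm\,\varepsilon_*$.*

*Proof.* We maintain *pairs* $(\hat x,x)$, consisting of an actual and an ideal particle, and unmatched *singles*. Initially all particles are in identical pairs. Singles evolve independently according to their own system. Let $\Phi=\mathbb E\sum_{\rm pairs}\rho(\hat x,x)$.

*Moves.* Couple the two views in a pair maximally. They differ with probability at most $\rho(\hat x,x)$, and in that case the pair becomes two singles. If they agree, draw the new positions from a measurably chosen $W_\rho$-optimal coupling. A move therefore creates at most $2\Phi$ singles in expectation.

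To bound the new value of $\Phi$, sum the transport cost over the views of *all* ideal particles. By (5), this gives

$$
\Phi\le M\,\mathbb E_Q\int q_j(dx)\,\mathbb E_\xi\,W_\rho\big(\mathrm{Denoise}(t_j+s,z'),\,q_{t_j+s,z'}\big),\qquad z'=z_j+sx+\sqrt s\,\xi.
$$

In this expression, $z'$ has the law of $Z_{t_j+s}$ under $q$. Lemma 6 gives $\Phi\le M\varepsilon_*$.

*Branching.* A pair produces $\mathrm{Poisson}(\min(\bar w_j(\hat x),\bar w_j(x)))$ pairs. It also produces, independently, $\mathrm{Poisson}(|\bar w_j(\hat x)-\bar w_j(x)|)$ singles on the side with the larger weight.

Average over $Y_j$. By (4), branching increases neither $\Phi$ nor the expected number of descendants of existing singles. Each pair creates, in expectation, at most

$$
\|\mathcal N(\Delta\hat x,\Delta I)-\mathcal N(\Delta x,\Delta I)\|_1\le2\rho(\hat x,x)
$$

new singles.

Thus $\Phi\le M\varepsilon_*$ throughout, and each of the $n(m+1)\le2nm$ operations adds at most $2M\varepsilon_*$ expected singles. Finally, $M|S-S^\circ|$ is at most the final number of singles. ∎

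### A.4 Proof of Theorem 1

The cost bound follows from $\mathbb E|\mathcal P_j|\le M$.

**Step 1: The posterior estimate.** Put $\tau=\varepsilon_{\rm sc}+R\sqrt\Delta$. By Lemma 5, the true and model laws of the main trajectory up to time $T$ are within $\tau$ in $\|\cdot\|_1$. Since $\pi H_n=\eta_s\,dP/d\hat P$, we have $\mathbb E|\pi H_n-\eta_s|\le\tau$. Put

$$
\mathcal E_1=n\beta+4(nk_*/M)^{1/3}+4nm(\delta+\varepsilon_{\rm mod})+\tau,
$$

and note that $\mathcal E_1+\tau+\delta\le\mathcal E$. Lemmas 8 and 9, together with (6), give

$$
\mathbb E|\pi S-\eta_s\bar g|\le\mathcal E_1,\qquad \mathbb E|\pi S-\eta_s|\le\mathcal E_1+\pi\sqrt{(k_0-1)/N}. \tag{7}
$$

**Step 2: Part (a).** Given the references, let $\hat\mu$ be the sub-probability law of the output of one trial. Its mass $\hat A$ is positive, because the population can die out. Let $\mu=A\,p^T_{\rm target}$.

The map $u\mapsto(1-u)_+^\lambda$ is $\lambda$-Lipschitz on $[0,\infty)$. Replace in turn $\pi S$ by $\eta_s$, the model trajectory by the true one, and $\eta_s$ by $\eta(X)$. This gives

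$$
\mathbb E\|\hat\mu-\mu\|_1\le\lambda\,\mathbb E|\pi S-\eta_s|+\tau+\lambda\delta\le\lambda\big(\pi\sqrt{(k_0-1)/N}+\mathcal E\big).
$$

Both $\mathrm{TV}(\hat\mu/\hat A,\mu/A)$ and $|\hat A/A-1|$ are at most $\|\hat\mu-\mu\|_1/A$.

**Step 3: Part (b).** Now $A=1-\pi$. Run the population along a true trajectory, generated jointly with $X\sim p$. This changes $\hat\mu$ by at most $\tau$.

Put $S'=\eta_s\bar g/\pi$. The decision $\mathbf 1\{S<1/2\}$ differs from $1-\eta(X)$ only if one of the following events occurs.

- $|S-S'|\ge1/4$. By (7), this has probability at most $4\mathcal E_1/\pi+\tau$.
- $\eta=0$ and $S'\ge1/4$. This has probability at most $4\,\mathbb E_p[(1-\eta)\eta_s]/\pi\le4\delta/\pi$.
- $\eta=1$ and $\eta_s<7/8$. This has probability at most $8\delta$.
- $\eta=1$ and $\bar g<6/7$. By (6), this has probability at most $49\pi(k_0-1)/N$.

The sum of these bounds, plus $\tau$, bounds $\mathbb E\|\hat\mu-\mu\|_1$. Normalize as in Step 2. ∎

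### A.5 Mode Counts and Proof of Corollary 2

A law $\nu$ has Poincaré constant $C_P$ if $\operatorname{Var}_\nu f\le C_P\,\nu(|\nabla f|^2)$ for all smooth $f$ on $\mathbb R^d$. The next lemma combines the Poincaré contraction of the proximal sampler [16] with the mixture argument of [6].

**Lemma 10.** *We always have $\operatorname{tr}K_{t,z}\le e^{4sR^2}$. If $q_{t,z}$ is a mixture of $k$ laws with Poincaré constant $C_P$, then*

$$
\operatorname{tr}K_{t,z}^{2m}\le k+\exp\Big(4sR^2-\frac{2m-1}{1+sC_P}\Big).
$$

*Proof.* Let $X\sim\nu=q_{t,z}$ and $U=sX+\sqrt s\,\xi$. Define $Bg(x)=\mathbb E[g(U)\mid X=x]$, so that $K_{t,z}=BB^*$. Let $\varphi_x$ be the density of $U$ given $X=x$. Jensen's inequality gives

$$
\|B\|_{\rm HS}^2=\iint\frac{\varphi_x(u)^2}{\int\varphi_{x'}(u)\,\nu(dx')}\,du\,\nu(dx)\le\iint e^{s|x-x'|^2}\nu(dx)\,\nu(dx')\le e^{4sR^2}. \tag{8}
$$

For bounded $g$ and $f=Bg$, we have $\nabla f(x)=\sqrt s\,\mathbb E[g(U)\xi\mid X=x]$. Hence $|\nabla f(x)|^2\le s\operatorname{Var}(g(U)\mid X=x)$. Writing $\nu=\sum_i\omega_i\nu_i$, we obtain

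$$
\sum_i\omega_i\operatorname{Var}_{\nu_i}f\le sC_P\big(\|g\|_2^2-\|f\|_2^2\big).
$$

This inequality extends to all $g\in L^2$ by continuity.

The conditions $\nu_i(f)=0$ define a subspace of codimension at most $k$. On it, the left side equals $\|f\|_2^2$. By the min-max principle, $\kappa_{k+1}\le1-1/(1+sC_P)$. Finally, $\sum_{i>k}\kappa_i^{2m}\le\kappa_{k+1}^{2m-1}\operatorname{tr}K_{t,z}$. ∎

*Proof of Corollary 2.* We use two standard facts [26]. An $\alpha$-strongly log-concave law has Poincaré constant $1/\alpha$. Multiplying a density by a function with values in $[1,e]$, and renormalizing, increases the constant by a factor of at most $e$.

Let $\nu$ be log-concave in the ball of radius $R$. Applying these facts to $e^{-|x|^2/R^2}\nu$, within its affine hull, shows that $\nu$ has Poincaré constant $eR^2/2\le2R^2$. Every $q_{t,z}$ is a mixture of $k$ such laws.

Let $\epsilon_1$ be a small universal multiple of $\epsilon'$, and take

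$$
m=\lceil b(4b+2\log(1/\epsilon_1))\rceil+1,\qquad n=\lceil b\log b/\epsilon_1^2\rceil,
$$

$$
T=sd\,(nm/\epsilon_1)^2,\qquad h=\min\{\Delta,(\epsilon_1/(nmR))^2\}.
$$

Lemma 10 gives $k_*\le k+\epsilon_1^2$. Let $M$ be the least multiple of $N$ exceeding $n(k+1)/\epsilon_1^3$. If $C$ is large enough, then $\mathcal E$ and $\pi\sqrt{(k_0-1)/N}$ are both $O(\epsilon_1)$. The bound in Theorem 1(a) is therefore at most $\epsilon/8$.

It follows that $\hat A\ge A/2$ except with probability $\epsilon/4$. Stop after $\lceil2(1-\pi)^{-\lambda}\log(2/\epsilon)\rceil$ trials, and return $0$ if none was accepted. This adds at most $3\epsilon/4$ to the expected error. The number of trials and each of $n$, $m$, $M$ and $T/h$ are polynomial in $d$, $b$, $k$ and $1/\epsilon'$. ∎

### A.6 Proof of Theorem 3

Call a quantity *negligible* if it is $e^{-\Omega(\sqrt d)}$. Put $\alpha=\sqrt d$ and $a=\sqrt d/4$.

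**Step 1: A random convex body.** Consider a Poisson process of pairs $(g,u)\in\mathbb R^d\times(0,\infty)$ with intensity

$$
\Lambda(dg,du)=\frac a{\mathbb E(\xi_1)_+^\alpha}\;\mathcal N(0,I)(dg)\;\alpha u^{\alpha-1}du.
$$

Let $\Omega$ be the set of $x$ in the unit ball with $\langle g,x\rangle\le u$ for every pair of the process. Almost surely, $\Omega$ is a convex body containing the origin. The sets $C_x=\{(g,u):\langle g,x\rangle>u\}$ satisfy

$$
\Lambda(C_x)=a|x|^\alpha,\qquad C_x\cap C_y\subseteq C_{(x+y)/2}.
$$

Normalize volume so that the unit ball has volume one. Put $v=\mathbb E|\Omega|\ge e^{-a}$, and let $\bar q$ be the law on the ball with density $e^{-a|x|^\alpha}/v$.

For independent rotation-invariant $x,y$ in the ball, $\Pr(\langle x,y\rangle>1/2)\le e^{-d/8}$. Outside this event, $\Lambda(C_x\cap C_y)\le a(3/4)^{\alpha/2}$. In all cases it is at most $a$. Hence

$$
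\mathbb E|\Omega|^2/v^2=\mathbb E_{\bar q\otimes\bar q}\,e^{\Lambda(C_x\cap C_y)}\le e^{a(3/4)^{\alpha/2}}+e^{a-d/8},
$$

so $\mathbb E\big||\Omega|/v-1\big|$ is negligible. When $|\Omega|\ge v/2$, the uniform law on $\Omega$ has density at most $2e^a$. Therefore $\mathbb E\Lambda(C_x\cap C_y)$ is also negligible for two independent uniform points of $\Omega$.

Take independent copies $\Omega_1$ and $\Omega_0$. Let $q$ and $r$ be uniform on them, respectively, and let $p=(q+r)/2$.

**Step 2: Separation.** Put $\gamma=1+1/(2d)$ and $\mathcal T=\gamma\Omega_0\setminus\gamma\Omega_1$. Let $X\sim r$ and $Y=X+t^{-1/2}\xi$, where $s\le t\le\infty$. Write $Y=X+\zeta/(2d)$.

Except with negligible probability, $|\zeta|\le1/2$. Given such a $\zeta$, it lies in $\Omega_0$ except with probability $a2^{-\alpha}$. In that case $Y\in\gamma\Omega_0$ by convexity.

Next, $\Pr(|X|^\alpha<1/2)\le\Pr(|\Omega_0|<v/2)+2e^a2^{-4a}$, which is negligible. If $|X|^\alpha\ge1/2$ and $|\zeta|\le1/2$, then $|Y|/\gamma\ge(1-1/d)|X|$, so $(|Y|/\gamma)^\alpha\ge1/4$. Since $\Omega_1$ is independent of $Y$, the probability that $Y\in\gamma\Omega_1$ is then at most $e^{-a/4}$.

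Thus $Y\in\mathcal T$ except with negligible probability. By symmetry between the two bodies, membership in $\gamma\Omega_1$ predicts $c$ with negligible error, so $\mathbb E\delta$ is negligible.

Since $p_{\rm target}\propto(1-\eta)^{\lambda-1}r$ and $\eta=0$ outside $\Omega_1$, we have $\mathrm{TV}(p_{\rm target},r)\le r(\Omega_1)$. The case $t=\infty$ shows that this has negligible mean. By Markov's inequality, $\delta$ and $1-p^T_{\rm target}(\mathcal T)$ are negligible for all but a negligible fraction of instances.

**Step 3: Drawing the samples first.** Consider two laws for the Poisson process together with $j$ points. In the first, we draw the process and then $j$ uniform points of $\Omega$. In the second, we draw $x_1,\dots,x_j$ independently from $\bar q$, and then draw the process conditioned to avoid $\bigcup_iC_{x_i}$. The density of the second law relative to the first is

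$$
\Big(\frac{|\Omega|}v\Big)^j\exp\Big(\Lambda\big(\textstyle\bigcup_iC_{x_i}\big)-\sum_i\Lambda(C_{x_i})\Big)\ge1-j\Big(1-\frac{|\Omega|}v\Big)_+-\sum_{i<i'}\Lambda(C_{x_i}\cap C_{x_{i'}}).
$$

By Step 1, their total variation distance is at most $j^2$ times a negligible quantity. Condition on the hidden labels of the unlabeled samples, and use the second law for both bodies. If $c_0$ is small enough, this causes a negligible error.

**Step 4: Conclusion.** All observed points are now independent of the hidden labels, and so is the output $y$. Suppose that $y'=y/\gamma$ lies in the unit ball. Given the points, the labels and $y$, the probability that $y'\in\Omega_l$ is

$$
\exp\Big(-\Lambda\Big(C_{y'}\setminus\bigcup_{i:\ x_i\text{ has label }l}C_{x_i}\Big)\Big).
$$

The hidden labels are symmetric, and the references only enlarge the union for $l=1$. Hence $\Pr(y'\in\Omega_1)\ge\Pr(y'\in\Omega_0)$. It follows that $\Pr(y'\in\Omega_0\setminus\Omega_1)\le\Pr(y'\in\Omega_1\setminus\Omega_0)$, and so $\Pr(y\in\mathcal T)\le1/2$.

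Under the original law, this probability is therefore at most $1/2+o(1)$ on average over instances. The same bound holds for some instance satisfying the conclusions of Step 2. ∎

### A.7 Proof of Theorem 4

Put $\ell=d/6$ and $G=2^\ell$, so that $s=\ell^2$. In this proof, *negligible* means $2^{-\Omega(\ell)}$.

**Step 1: The instance.** Index rows $a$ and columns $b$ by $\{\pm1\}^{2\ell}$, so there are $G^2$ of each. Each row and each column has $G$ *nodes*, indexed by the labels $\{\pm\ell^{-1/2}\}^\ell$. Independently in each row and column, color a uniformly random half of the nodes $c$ and the others $\neg c$.

For each *cell* $(a,b)$, independently choose a uniform pair of labels $(F_{ab},F'_{ab})$ such that the row node $(a,F_{ab})$ and the column node $(b,F'_{ab})$ have the same color. The cell is an edge between these nodes and inherits their color. The cell colors are independent and fair. Given the node colors, each of $F_{ab}$ and $F'_{ab}$ is marginally uniform. We call $F_{a\cdot}$ the *table* of row $a$, and $F'_{\cdot b}$ the table of column $b$.

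Embed the cell in $\mathbb R^{6\ell}$ as the polygonal curve

$$
(a,0,F_{ab},0)\to(a,b,F_{ab},0)\to(a,b,0,0)\to(a,b,0,F'_{ab})\to(0,b,0,F'_{ab}).
$$

Parametrize it by $\theta\in[0,1]$, spending time $1/4$ on each segment. Let $q$, $r$ and $p^\circ$ be the laws obtained from a uniform $\theta$ and a uniform cell of color $c$, of color $\neg c$ and of either color, respectively. Put $p=(q+r)/2$.

Let $\pi^\circ$ be the fraction of cells of color $c$. Hoeffding's inequality gives

$$
\Pr(|2\pi^\circ-1|>1/G)\le2e^{-G^2/2}. \tag{9}
$$

If a color is absent, define its law arbitrarily.

**Step 2: Separation.** Decode $y=(y^1,y^2,y^3,y^4)$ as follows.

- If $|y^2_1|\le1/2$, read a row node from the signs of $y^1$ and $y^3$.
- Otherwise, if $|y^1_1|\le1/2$, read a column node from the signs of $y^2$ and $y^4$.
- Otherwise, read a cell from the signs of $y^1$ and $y^2$, and take its row node.

If $x$ lies on a curve and $\|y-x\|_\infty<\ell^{-1/2}/4$, the decoded node has the color of that curve. Thus $\eta\in\{0,1\}$ and $p_{\rm target}=r$. For $t\ge s$, decoding $Z_t/t$ gives the wrong color with probability at most $2de^{-\ell/32}$. In particular, $\delta$ is negligible.

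**Step 3: The condition has one mode.** Condition on the node colors. The Laplacian of the graph of color $c$ is a sum of independent positive semidefinite matrices of norm at most $2$. Its mean is $2/G^2$ times the Laplacian of the complete bipartite graph with $G^3/2$ nodes on each side. On the complement of the constants, the mean therefore has extreme eigenvalues $G$ and $2G$.

We use the matrix Chernoff bound [27]. For such a sum in dimension $D$, whose mean has extreme eigenvalues $\mu_-\le\mu_+$, the spectrum lies in $[\mu_-/2,2\mu_+]$ except with probability $2De^{-\mu_-/16}$. So, except with negligible probability, the Laplacian has spectral gap at least $G/2$ and all degrees are at most $4G$.

For a smooth $f$ on $\mathbb R^d$, let $\bar f$ be its average over the embedded nodes of color $c$. Summing over the edges of color $c$ gives

$$
\sum_e\big(f(\text{row end of }e)-\bar f\big)^2\le8\sum_e\big(f(\text{row end of }e)-f(\text{column end of }e)\big)^2.
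$$

Along one curve, the squared difference of any two values of $f$ is at most $32\ell\int_0^1|\nabla f|^2d\theta$. Hence $q$ has Poincaré constant $576\,\ell$. Lemma 10 at $t=0$ gives $k_0\le1+2^{-\ell}$ for some $m=O(\ell^6)$.

**Step 4: The denoiser at low noise.** Choose a constant $\kappa>0$ such that a Hamming ball of radius $2\kappa\ell$ in $\{\pm1\}^{2\ell}$ has at most $G^{1/10}$ points. Choose a constant $t_{\rm c}$ with $\Pr(\xi_1>\sqrt{t_{\rm c}})\le\kappa/2$.

Define the *anchor* of $(\theta,a,b)$ to be row $a$ if $\theta\le1/2$, and column $b$ otherwise. The anchor appears at full scale in the embedded point. The point is determined by $(\theta,a,b)$ and the table of the anchor.

For $t\ge t_{\rm c}$, define $\hat D_t(z)$ as the posterior mean under $p^\circ$, conditioned on one further event: the anchor is within Hamming distance $2\kappa\ell$ of the signs of its block of $z$. By Hoeffding's inequality, this event fails with negligible probability. The mean squared distance from the denoiser $D^\circ_t$ of $p^\circ$ is at most $4R^2$ times that probability. One evaluation of $\hat D_t$ reads at most $2G^{1/10}$ tables.

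**Step 5: The denoiser at high noise.** For $t<t_{\rm c}$, let $\hat D_t$ be the denoiser of $\bar p=\mathbb Ep^\circ$. It does not depend on the instance. Let $\varepsilon$ be the $\|\cdot\|_1$ distance between the laws of $Z_{t_{\rm c}+1}$ under $p^\circ$ and under $\bar p$. We first show that $\mathbb E\varepsilon$ is negligible.

Fix $\theta\le1/2$ and $b$. Let $\omega_a(z^1)$ be the posterior probability of row $a$ given the first block. Let $\psi_F$ be the density of the third block given the label $F$, and let $\bar\psi$ be its average over $F$. The ratio of the two conditional laws is

$$
\sum_a\omega_a(z^1)\,\frac{\psi_{F_{ab}}(z^3)}{\bar\psi(z^3)}.
$$

The labels $F_{ab}$ are independent and uniform as $a$ varies, and they have norm one. By the calculation in (8), the expected $\chi^2$ divergence is at most

$$
e^{4(t_{\rm c}+1)}\;\mathbb E\sum_a\omega_a^2=e^{4(t_{\rm c}+1)}(1-c_1)^{2\ell}.
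$$

Here $1-c_1<1$ is the probability that two posterior draws of a single sign agree, which depends only on $t_{\rm c}$. The case $\theta>1/2$ is symmetric. By convexity, $\mathbb E\varepsilon$ is negligible.

Given $Z_{t_{\rm c}+1}$, the earlier path is a Brownian bridge under both priors. So for every $t<t_{\rm c}$, the two laws of $(Z_t,Z_{t+1})$ are within $\varepsilon$. Under each prior, the denoiser equals $\mathbb E[Z_{t+1}-Z_t\mid Z_t]$, and this increment has second moment at most $R^2+d$. Cauchy–Schwarz gives

$$
\mathbb E_{p^\circ}|D^\circ_t-\hat D_t|\le\sqrt{2(R^2+d)\,\varepsilon}+R\varepsilon.
$$

The mean squared error is at most $2R$ times this.

Outside the event in (9), $dp/dp^\circ=1+O(1/G)$, so $|D_t-D_t^\circ|=O(R/G)$ everywhere. We conclude that all the bounds in the theorem hold except with negligible probability. Let the family consist of the instances for which they hold.

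**Step 6: Part (a).** Apply $m+1$ U-turns at $(0,0)$ to one reference $x$. The ideal chain satisfies

$$
\mathbb E_{x\sim q}\,\chi^2\big(K_{0,0}^m(x,\cdot)\,\|\,q\big)=k_0-1.
$$

Its last view is therefore within expected total variation $\frac12\sqrt{k_0-1}$ of the law of $Z_s$ under $q$. Under the coupling of moves in Lemma 9, the actual and ideal last views agree except with probability $m\varepsilon_*$.

By Lemma 5 and (3), the final call to Denoise is within expected total variation $\varepsilon_*$ of the conditional law of $Z_T/T$ under $q$. The total error is at most $\frac12\sqrt{k_0-1}+(m+1)\varepsilon_*$. Since $\varepsilon_{\rm sc}^2\le T2^{-c_0d}$, this is below $0.01$ for suitable polynomial values of $T$ and $1/h$.

**Step 7: Part (b).** Consider an algorithm with $N\le G^{1/10}$ references and at most $G^{1/10}$ denoiser queries. It can be simulated by a procedure that receives the cells of the references, reads their row and column tables, and reads at most $J=5G^{1/5}$ tables in all. At the end, the procedure names the node decoded from the output. Fix its internal randomness.

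Multiply the joint law of the random instance and the reference cells by $(2\pi^\circ)^N$. By (9), this changes the law by $O(N/G)$ in $\|\cdot\|_1$. Under the new measure, each reference cell is uniform among all cells, with weight $2$ if its color is $c$ and weight $0$ otherwise.

A *transcript* consists of the reference cells and the tables read. Compare its measure with a null law under which the reference cells and all table entries are independent and uniform. Given the node colors, the measure of a transcript equals its null probability times

$$
2^{L}\cdot\mathbf 1\{\text{the colors satisfy }L\text{ constraints}\}.
$$

There is one constraint for each cell whose row and column were both read: its two ends have equal colors. There is also one for each reference: its row end has color $c$.

Add the constraint that the named node has color $c$, and identify $c$ with $0\in\mathbb F_2$. We obtain $L+1$ *homogeneous* linear equations in the colors of $v\le J^2+1$ nodes. They have at least $2^{v-L-1}$ solutions.

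No row or column contains more than $J+1$ of these nodes. Each solution therefore has prior probability at least $2^{-v}(1-2J/G)^v$. Summing over transcripts, the named node has color $c$ with probability at least

$$
\tfrac12(1-2J/G)^{J^2+1}-O(N/G)=\tfrac12-O(G^{-2/5}).
$$

The family contains all but a negligible fraction of the instances, so this probability is at least $1/2-o(1)$ for some member. By Step 2, a sample from $p^T_{\rm target}$ decodes to color $c$ with negligible probability. This proves (b). ∎
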